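\documentclass[11pt, reqno]{article}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm, algpseudocode}
\usepackage[colorlinks=true,citecolor=magenta,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\He}{\mathsf{He}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[1]{\left\langle #1 \right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{An Exponent-Preserving Worst-Case to Gaussian Reduction\\ for Approximate Matrix Multiplication}
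\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that, at the level of exponents, random Gaussian matrices are the hardest inputs for approximate matrix multiplication (AMM). Suppose that an algorithm runs in time $O(n^\tau)$, with $\tau\ge2$, and that for all large $n$ its expected squared error on $n\times n$ Gaussian or Rademacher inputs is at most $(1-n^{-\alpha})\,\E\|XY\|_F^2$. For any constant $\zeta>0$ and any $\sigma\in[1/n,1]$, we turn it into a real-arithmetic algorithm that runs in time $O(n^{\tau+\alpha+\zeta}/\sigma^2)$ and, on \emph{every} input, has Frobenius error at most $\sigma(\|AB\|_F+\|A\|_F\|B\|_F/\sqrt n)$ with high probability. The reduction is black-box. It needs neither bilinearity nor a cryptographic assumption.

The key is a stronger statement, which supports a recursion: the error can be made \emph{white}. For inputs of spectral norm at most one, in the same time, we sample $AB$ plus independent $\cN(0,\sigma^2/n)$ noise in each entry, up to any prescribed inverse-polynomial error in total variation.
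\end{abstract}

\section{Introduction}

Many applications of matrix multiplication need only a few bits of each output entry. Exact products can be computed in $n^{\omega+o(1)}$ operations, with $\omega\le 9/4$ \cite{openai}, but the algorithms behind this bound are far from practical. Approximate matrix multiplication (AMM) trades accuracy for speed. In time $\tilde O(rn^2)$, sketching achieves squared Frobenius error $O(\frac1r\|A\|_F^2\|B\|_F^2)$ \cite{sar} or $O(\frac nr\|AB\|_F^2)$ \cite{pagh}. Uffenheimer and Weinstein \cite{uw} recovered the second bound using randomized Hadamard rotations, and gave a biased version with error $(1-\frac rn)\|AB\|_F^2$.

On random Gaussian matrices, all of these bounds need $r=\Omega(n)$ to reach a small constant relative error. The stated motivation of \cite{uw} was to prove that such matrices are the hardest case, by converting any algorithm that works on them into one that works on all real matrices. They left this open and identified two obstacles. No distribution on the reals is shift invariant, and rotations cannot change the spectrum of the input. There is also a third: applying a truly random rotation is itself a matrix product.

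We give such a reduction, with no loss in the exponent. Throughout, time is measured on a real RAM with square roots and with Gaussian and uniform sampling.

\begin{theorem}\label{thm:main}
Let $\tau\ge2$ and $\alpha\ge0$. Suppose that a randomized algorithm $f$ runs in time $O(n^\tau)$ and, for all large $n$, satisfies
\begin{equation}\label{eq:hyp}
\E\|f(X,Y)-XY\|_F^2\le(1-n^{-\alpha})\cdot\E\|XY\|_F^2
\end{equation}
for independent $n\times n$ standard Gaussian (or Rademacher) matrices $X,Y$. Then for all constants $\zeta,\lambda>0$ and every $\sigma\in[1/n,1]$, each of the following can be done in time $O(n^{\tau+\alpha+\zeta}/\sigma^2)$, using $f$ as a black box.
\begin{enumerate}
\item[(a)] Given $A,B\in\R^{n\times n}$ of spectral norm at most $1$, output a matrix whose law is within total variation distance $O(n^{-\lambda})$ of that of $AB+\sigma Z$, where $Z$ has independent $\cN(0,1/n)$ entries.
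\item[(b)] Given arbitrary $A,B\in\R^{n\times n}$, output $C$ such that, with probability $1-O(n^{-\lambda})$,
\[
\|C-AB\|_F\le\sigma\Big(\|AB\|_F+\frac{\|A\|_F\|B\|_F}{\sqrt n}\Big).
\]
\end{enumerate}
\end{theorem}

Conversely, either conclusion with a small constant $\sigma$ gives small relative error on Gaussian inputs. Hence three problems have the same exponent: constant-error AMM on Gaussian inputs, worst-case AMM in the sense of (b), and the sampling problem (a). Part (a) also gives error $O(\sigma)$ in the \emph{spectral} norm, although \eqref{eq:hyp} only concerns the Frobenius norm. The algorithm of \cite{uw} has $\tau+\alpha=3$. Any polynomial improvement on this linear tradeoff, even on Gaussian inputs alone, therefore yields a truly subcubic worst-case algorithm whose only source of speed is $f$.

Over finite fields, worst-case to average-case reductions for matrix multiplication go back to \cite{blr}. They now handle algorithms that rarely succeed, or that get only some entries right \cite{aggs,hs,vz,cms,gns}. They rely on exact additive masking, which is not available under Euclidean error. Over the reals, randomization has been used to repair imperfect \emph{bilinear} formulas \cite{kk,mb,harris}. Ordentlich and Polyanskiy \cite{op} showed that Gaussian inputs are extremal for \emph{quantized} products, where the resource is the number of bits stored. We know of no earlier exponent-preserving reduction for general real AMM algorithms.

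Several of our tools have close relatives. Preconditioning by fast rotations comes from \cite{ac}, and its two-sided form from \cite{uw}. Producing Gaussian samples by random rotations is familiar from statistical reductions \cite{bb}. Lemma~\ref{lem:smooth} adapts Fathi's principle \cite{fathi} that a Poincar\'e inequality and matching moments force fast convergence to the Gaussian under noise; see \cite{hkk,cl} for other routes from low-degree moments to total variation. We also use the comparison between noise and erasures of Samorodnitsky \cite{sam} and Polyanskiy and Wu \cite{pw}.

\section{The Whitening Reduction}
\subsection{Preliminaries}

We write $\|A\|$ for the spectral norm and $\ip{A,B}=\tr(A^\top B)$. A \emph{contraction} is a matrix with $\|A\|\le1$. At size $n$, a matrix is \emph{white} if its entries are independent $\cN(0,1/n)$. The letter $Z$, with or without indices, denotes a fresh white matrix. By padding and rounding, we take $n$ and all block sizes to be powers of two. A subroutine run on $m\times m$ blocks uses the normalization of size $m$.

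A quantity is \emph{negligible} if it can be made $O(n^{-\lambda})$, for any prescribed constant $\lambda$, by choosing the constants in our algorithms: degrees, numbers of rounds, and failure exponents of subroutines. An event holds \emph{w.h.p.} if it fails with negligible probability, and $\approx$ means negligible total variation distance. A factor $n^{o(1)}$ stands for $O(n^\zeta)$ with $\zeta>0$ as small as we like, and $\xi\prec a$ means that $|\xi|\le n^{o(1)}a$ w.h.p. Constants in $O(\cdot)$ may depend on $\lambda$ and $\zeta$. The small positive exponents called $c$ and $\gamma$ may change between statements, but \emph{never} depend on $\lambda$ or $\zeta$.

Outputs on bounded inputs are projected onto a ball of polynomial radius, so negligible events have a negligible effect on moments of bounded degree. We freely replace the output of a subroutine by its ideal law. By a hybrid argument, this costs at most the sum of the errors of all calls, each averaged over its input in the ideal execution.

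\begin{definition}
An exponent $\theta\ge2$ is \emph{achievable} if, given $n\times n$ contractions $A,B$, we can sample $AB+Z$ up to negligible error in time $n^{\theta+o(1)}$.
\end{definition}

Na\"ive multiplication shows that $3$ is achievable. By averaging, we can replace $Z$ by $\sigma Z$ at $O(\sigma^{-2})$ times the cost. In particular, inputs of norm $n^{o(1)}$ are allowed.

\textbf{Gaussian analysis.} Let $\sP_\eta h(x)=\E\,h(\eta x+\sqrt{1-\eta^2}\,z)$, for a standard Gaussian vector $z$. This operator multiplies the Hermite component of degree $k$ by $\eta^k$. It is hypercontractive: $\|\sP_\eta h\|_q\le\|h\|_{1+\eta^2(q-1)}$ \cite{odonnell}. We write $\He_k(x)$ for the tensor of Hermite polynomials of degree $k$, and use the Euclidean norm on tensors. We also use the matrix Hoeffding inequality \cite{tropp} and Bernstein's inequality in Hilbert space \cite{pinelis}.

\textbf{Rotations.} Haar measure on $SO(m)$ satisfies log-Sobolev and Poincar\'e inequalities with constant $O(1/m)$ in the Frobenius metric \cite{meckes}. Thus an $a$-Lipschitz function of a few independent Haar matrices has subgaussian fluctuations of order $a/\sqrt m$.

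A \emph{fast rotation} is a product of $n\log^2n$ independent uniform rotations in random coordinate planes (Kac's walk). It can be applied to a matrix in time $O(n^2\log^2n)$. The walk has spectral gap $\Omega(1/n)$ on $L^2(SO(n))$ \cite{maslen}, and polynomials of bounded degree form an invariant subspace of polynomial dimension. So any such polynomial $p$ has its Haar expectation, up to a negligible multiple of $\sup|p|$. By taking high moments, bounds of the form $\prec$ for these polynomials transfer from Haar matrices to fast rotations. In particular, after a contraction is rotated on either side, each $r\times r$ block has norm $\prec\sqrt{r/n}$.

\subsection{Reduction Idea}

Cut the inputs into $K\times K$ blocks of size $m=n/K$. There are $K^3$ block products, but only $K^2$ blocks. Suppose that we can disguise each block as a Gaussian matrix using a few multiplications of size $m$, performed by an existing algorithm of exponent $\theta>2$. This costs $K^2m^\theta$, which is polynomially less than $n^\theta$. We then hand the block products to $f$, and obtain an algorithm with a smaller exponent.

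The difficulty is in repeating this step. The new algorithm is approximate, so the disguises that it computes are not Gaussian, and $f$ may fail on all of them. White error, however, does no harm. This is why achievability is defined by sampling, and why we must turn the arbitrary error of $f$ into white noise.

We do so in three stages. First we make the error unbiased and small in every fixed direction, which lets us measure traces very accurately. Next we use these measurements to give the error Gaussian low-degree moments. Finally we split one product into many, each of which sees very little of the input, and show that a block-diagonal random reflection whitens their combined error.

\subsection{Computing with Noisy Products}

In this subsection $\theta$ is any achievable exponent.

\begin{lemma}[Thin products]\label{lem:thin}
Let $A,B$ be contractions of shapes $n\times n$ and $n\times r$, or $n\times r$ and $r\times n$, where $r\le n$. In time $n^{2+o(1)}r^{\theta-2}\sigma^{-2}$ we can sample $AB+\sigma\Delta$, where $\Delta$ has i.i.d.\ centered Gaussian entries and $\E\|\Delta\|_F^2=r$.
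\end{lemma}
\begin{proof}
If $r\le n^\zeta$, multiply na\"ively and add noise. Otherwise apply fast rotations along the dimensions of length $n$, so that all $r\times r$ blocks have norm $\prec\sqrt{r/n}$. Each of the $(n/r)^2$ block products can be sampled with entry variance $\sigma^2r/n^2$ in time $n^{o(1)}r^\theta\sigma^{-2}$. Sum them and undo the rotations.
\end{proof}

The next lemma is a noisy form of randomized subspace iteration \cite{hmt}. Put $\ell=\log_2n$.

\begin{lemma}\label{lem:deflate}
Let $E$ be $n\times n$, with $\|E\|\le b\le\phi$ and $\|E\|_F\le\phi$. Let $r=n/4^k\ge\ell^5\phi^2/b^2$, with $k\ge1$. Suppose that we can apply $E/b$ and $E^\top/b$ to $n\times r$ matrices of norm $O(1)$, each with error $TZ$ for a fixed matrix $T$ of norm $O(\ell^{-10})$. With $2k$ such products we can find $S\in\R^{n\times r}$ such that, w.h.p.,
\[
\|S\|^2\le2\qquad\text{and}\qquad\|(I-SS^\top)E\|\le\Big(1-\frac1{3\ell}\Big)b.
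\]
\end{lemma}
\begin{proof}
Let $\Sigma=EE^\top/b^2$, so that $\|\Sigma\|\le1$ and $\tr\Sigma\le r/\ell^5$. Start from a white $n\times r$ matrix $S_0$ and compute $S_{j+1}=2\Sigma S_j+\xi_j$, where $\xi_j$ is the error. Concentration of Gaussian sample covariances \cite{kl} gives, w.h.p.\ and for all $1\le j\le k$ and $i<k$,
\[
\|4^k\Sigma^jS_0S_0^\top\Sigma^j-\Sigma^{2j}\|=O(\ell^{-3/2}),\qquad\|\Sigma^j\xi_i\|=O(\ell^{-10}2^{-k}).
\]
Hence $\|S_j-2^j\Sigma^jS_0\|=O(\ell^{-9})$ and $\|S_j\|=O(1)$ for $j\le k$. So $S=S_k$ satisfies $\|SS^\top-\Sigma^{2k}\|=O(\ell^{-3/2})$. Finally, $x(1-x^{4k})\le1-\frac1{4k+1}$ on $[0,1]$, and $4k\le2\ell$.
\end{proof}

A \emph{deflation round} finds $S$ with the least admissible $r$, computes $P=S^\top E+\Delta$, and subtracts $SP+\Delta'$ from $E$. Both products use Lemma~\ref{lem:thin} with noise level $O(\sigma b)$, for some $\sigma\le\ell^{-10}$. The new matrix is
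\begin{equation}\label{eq:round}
(I-SS^\top)E-S\Delta-\Delta'.
\end{equation}
Here $I-SS^\top$ is a contraction, and $\Delta,\Delta'$ have spectral norm $O(\sigma b)$ and Frobenius norm $O(\sigma\ell^{5/2}\phi)$. Start with $b=\phi$ equal to twice a bound on $\|E\|_F$. Then $\phi$ remains valid for $O(\ell^2)$ rounds, and each round multiplies $b$ by $1-1/(4\ell)$.

We also need to work with matrices whose entries are never computed.

\begin{definition}
A matrix $F$, with dimensions $\Theta(n)$ and norm $n^{o(1)}$, is \emph{available in time $T\ge n^2$} if, given any contraction $Y$ with $n$ columns, we can sample $FY+Z$ in time $T$, and the same holds for $F^\top$.
\end{definition}

\begin{lemma}\label{lem:calculus}
The following hold with an $n^{o(1)}$ overhead in time.
\begin{enumerate}
\item[(i)] Suppose that $\|F\|\le n^{o(1)}$ and that we can sample $F(Y+aZ)+bZ'$ and $F^\top(Y+aZ)+bZ'$ for all contractions $Y$, with known $a,b\le n^{o(1)}$. Then $F$ is available.
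\item[(ii)] Sums and products of two available matrices are available.
\item[(iii)] If $F$ is available and symmetric, with spectrum in a fixed interval $[u,v]\subset(0,\infty)$, then $F^{1/2}$ and $F^{-1/2}$ are available.
\end{enumerate}
\end{lemma}
\begin{proof}
First let $F$ be symmetric, with $\|F\|\le1-\Omega(1)$ and with access as in (i). Put $k=\ell^2$. By scaling and averaging, we may assume that $a,b\le1$ and that inputs of norm $k^2$ are accepted. Write $|p|_1$ for the sum of the absolute coefficients of a power series $p$. If $|p|_1=O(k)$, then $k$ steps of Horner's rule return $p(F)Y$, up to a negligible truncation error, plus Gaussian noise. The columns of the noise are independent, with covariance $q(F)/n$, where
\[
q(x)=(a^2x^2+b^2)\sum_{j<k}x^{2j}
\]
does not depend on $p$. Note that $|q|_1\le2k$.

Let $w$ be any polynomial with $|w|_1\le2k$. The series $p=\sqrt{8k-q-w}$ has $|p|_1=O(\sqrt k)$, by the binomial expansion. Running Horner's rule for this $p$ on a fresh white $Y$ produces Gaussian noise with column covariance $(8kI-w(F))/n$. Adding it to an output whose noise has covariance $w(F)/n$ leaves noise $\sqrt{8k}\,Z$, which we reduce by averaging.

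Taking $w=q$ shows that $p(F)$ is available whenever $|p|_1=O(1)$. For (i), apply this to a scaled copy of $\left(\begin{smallmatrix}0&F\\F^\top&0\end{smallmatrix}\right)$. In (ii), sums are immediate. The noise in $F_1(F_2Y+Z)+Z'$ has covariance $(F_1F_1^\top+I)/n$, which is a corner of a quadratic polynomial in the same dilation of $F_1$. So after scaling it can be whitened too. For (iii), let $t=\sqrt{1-u/v}$ and apply $p(x)=(1-tx)^{\pm1/2}$ to $(I-F/v)/t$, whose norm is at most $t<1$.
\end{proof}

If $G$ is a Gaussian matrix with twice as many rows as columns, then $O=G(G^\top G)^{-1/2}$ is a Haar-distributed isometry, and $G$ is well conditioned w.h.p. So at size $m$, both $O$ and the reflection $I-2OO^\top$ are available in time $m^{\theta+o(1)}$.

From now on $n=Km$ with $K\le\sqrt n$. A matrix is \emph{flat} if its $m\times m$ blocks have norm at most $\frac12K^{-1/2}$. A contraction becomes flat w.h.p.\ after a fast rotation on either side and division by $\kappa=n^{o(1)}$. Consider a block-diagonal matrix whose $K$ blocks are isometries or reflections as above. It is available at size $n$ in time $K^2m^{\theta+o(1)}$: flatten $Y$ from the right and multiply block by block.

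\begin{lemma}[Encoding]\label{lem:encode}
Let $B$ be flat, with $O(n)$ rows and $n$ columns. There are a random matrix $B^\sharp$ with $4n$ columns and a random block-diagonal isometry $D_B\in\R^{4n\times n}$ such that, up to negligible error,
\[
B^\sharp D_B=B,\qquad\|B^\sharp\|\prec1,\qquad\text{and each block row of $B^\sharp$ is white.}
\]
In time $K^2m^{\theta+o(1)}$, the matrix $D_B$ is available and we can sample $\tilde B=(B^\sharp+Z)/\sqrt2$.
\end{lemma}
\begin{proof}
Draw independent Haar isometries $[D_k,D_k']\in\R^{4m\times2m}$ and independent $m\times4m$ matrices $G_{jk}$ with $\cN(0,1/n)$ entries. Let $D_B$ have diagonal blocks $D_k$. With independent random signs, put
\[
B^\sharp_{jk}=B_{jk}D_k^\top\pm\big(G_{jk}G_{jk}^\top-B_{jk}B_{jk}^\top\big)^{1/2}D_k'^\top.
\]
W.h.p.\ the singular values of $\sqrt K\,G_{jk}$ lie in $[0.9,3.1]$, so the square root exists and is well conditioned. The block $B^\sharp_{jk}$ has Gram matrix $G_{jk}G_{jk}^\top$, and its law is invariant under right rotations. Hence it has the law of $G_{jk}$. Blocks with different $k$ are independent. The norm bound is the matrix Hoeffding inequality over the signs. By Lemma~\ref{lem:calculus}, each $\sqrt K\,B^\sharp_{jk}$ is available at size $m$, and we apply it to the identity.
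\end{proof}

\textbf{The block scheme.} Given contractions $A,B$, draw fast rotations $U,V,W$ and form the flat matrices $A'=UAV^\top/\kappa$ and $B'=VBW^\top/\kappa$. Encode $B'$. Independently encode $A'$ in transposed form, so that $D_A^\top A^\sharp=A'$ and each block column of $A^\sharp$ is white. Multiply $\tilde A$ by $\tilde B$ block by block, using a given subroutine on $O(K^3)$ pairs of independent white $m\times m$ matrices. Write the result as $\tilde A\tilde B+N$. Multiply it by $D_A^\top$ and $D_B$, rescale, and undo the rotations. If $\|N\|\prec1$, the output is
\begin{equation}\label{eq:block}
(A+\kappa Z_1)(B+\kappa Z_2)+bZ_3+2\kappa^2\,U^\top D_A^\top ND_BW,\qquad b=n^{o(1)}.
\end{equation}

\subsection{From Gaussian Inputs to Isotropic Error}

Until the end of the proof of Theorem~\ref{thm:main}(a), fix an achievable $\theta$ with $\tau+\alpha<\theta\le3$. An algorithm is \emph{cheap} if it runs in time $O(n^{\theta-c})$. All exponents $c,\gamma$ below depend only on a lower bound for $\theta-\tau-\alpha$, which is also a lower bound for $\theta-2$. Repeating a cheap algorithm $n^\gamma$ times is cheap for small enough $\gamma$. So is the block scheme with a cheap subroutine and $K=n^\gamma$, since it takes time $K^2m^{\theta+o(1)}+O(K^3m^{\theta-c})$.

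\begin{lemma}\label{lem:strong}
There is a cheap algorithm that, on independent white $X,Y$, outputs $C$ with $\|C-XY\|\le n^{-c}$ w.h.p.
\end{lemma}
\begin{proof}
An algorithm for Rademacher inputs gives one for Gaussian inputs, namely $\frac2\pi f(\operatorname{sign}X,\operatorname{sign}Y)$, with $n^{-\alpha}$ replaced by $(2/\pi)^2n^{-\alpha}$. Rescale to white inputs, so that $\E\|XY\|_F^2=n$. Project the output onto the Frobenius ball of radius $2\sqrt n$, which contains $XY$ w.h.p. Let $g=\E\ip{f,XY}/n$. Then \eqref{eq:hyp} gives $g=\Omega(n^{-\alpha})$ and $\E\|f\|_F^2\le2gn$.

Replace $f$ by $U^\top f(UXV^\top,VYW^\top)W$, for random signed permutations $U,V,W$. Let $\Phi(X,Y)$ be its mean over the internal randomness. By the sign symmetries, the only Hermite monomials of degree at most two that can occur in $\Phi_{ik}$ are $X_{ij}Y_{jk}$. By the permutation symmetries, their coefficients are equal. So the part of $\Phi$ of degree at most two is $gXY$.

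Let $\rho=n^{-\gamma}$, and let $d$ be a large constant. Choose $a_1,\dots,a_d$ with $\sum_sa_ss^j=\mathbf 1[j=2]$ for $1\le j\le d$. Then
\[
\rho^{-2}\sum_{s=1}^da_s\,\sP_{s\rho}\Phi=gXY+\text{a remainder of $L^2$ norm }O(\rho^{d-1}\sqrt n).
\]
The remainder is negligible w.h.p. Estimate each $\sP_{s\rho}\Phi(X,Y)$ by averaging $n^\alpha\rho^{-8}$ calls to $f$ on noisy copies of $(X,Y)$.

To bound the variance, let $h(X,Y)\in[0,1]$ be the mean of $\|f\|_F^2/(4n)$. For every constant $q$, hypercontractivity gives $\|\sP_{s\rho}h\|_q\le(g/2)^{1-O(\rho^2)}=O(g)$. So each call has conditional second moment $\prec gn$. By Bernstein's inequality, the estimate is within $\prec\rho^2g\sqrt n$ of $gXY$ in Frobenius norm. Rescale it to norm $\sqrt n$. Since $\|XY\|_F-\sqrt n\prec1$, we obtain $C$ with $\|C-XY\|_F\le\rho\sqrt n$ w.h.p. This takes time $O(n^{\tau+\alpha}\rho^{-8})$, which is cheap for small $\gamma$.

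Now deflate $E=C-XY$, by updating $C$, until $b$ reaches $b_0=\rho^{c'}$. We compute products with $E$ as $CS-X(YS)$, and similarly for $E^\top$. As $\|C\|\le b+O(1)$, it suffices to use Lemma~\ref{lem:thin} with relative noise $\ell^{-10}\min(b,1)$. All ranks are at most $n^{1+o(1)}\rho^2/b_0^2$. The total time is $n^{\theta+o(1)}(\rho/b_0)^{2(\theta-2)}b_0^{-2}$, which is cheap for small $c'$.
\end{proof}

\begin{definition}
An algorithm is \emph{$\delta$-isotropic} if, on every pair of contractions, its error $\Delta$ has negligible mean, and for each fixed contraction $M$ we have $\|\Delta\|\le\delta$ and $|\ip{\Delta,M}|\le\delta$ w.h.p.
\end{definition}

The last condition is strong. A bound on $\|\Delta\|$ alone only gives $|\ip{\Delta,M}|\le\delta n$.

\begin{proposition}\label{prop:iso}
There is a cheap $n^{-c}$-isotropic algorithm.
\end{proposition}
\begin{proof}
Run the block scheme with Lemma~\ref{lem:strong}. We claim that its output has the form
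\begin{equation}\label{eq:gain}
(1+g)AB+\Delta,
\end{equation}
where $g$ is a random scalar with $|g|\le n^{-c}$ w.h.p., the mean of $\Delta$ is negligible, $\|\Delta\|\prec1$, and $\ip{\Delta,M}\prec1$ for each fixed contraction $M$.

The Gaussian error terms in \eqref{eq:block} have the properties required of $\Delta$. For the last term, consider one block product $t=(i,j,k)$. Write $G=A^\sharp_{ij}$ and $G'=B^\sharp_{jk}$, and let $N_t$ be the error made on this product. Up to negligible error, $(G,G',N_t)$ is independent of $(U,V,W)$, because the law of $(G,G')$ does not depend on the flat matrices being encoded. Put $T_t=G^+N_tG'^+$, where $+$ is the pseudoinverse. Both $N_t$ and $T_t$ have norm $O(m^{-c})$ w.h.p. The contribution of $t$ to the inner product with $M$ is
\[
2\kappa^2\ip{D_{A,i}^\top N_tD_{B,k},\,(UMW^\top)_{ik}}.
\]

Condition on $U,V,W,G,G',N_t$. The isometries $D_{A,i}$ and $D_{B,k}$ remain independent. Their laws are invariant under the rotations of $\R^{4m}$ that fix the columns of $G$ and the rows of $G'$, respectively. Averaging over these rotations replaces $D_{A,i}^\top$ by $D_{A,i}^\top GG^+=A'_{ij}G^+$, and $D_{B,k}$ by $G'^+B'_{jk}$. By concentration on $SO(3m)$, the contribution is therefore a centered term of size $\prec m^{-c}$, plus
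\[
2\tr\big(U^\top\Pi_iU\cdot A\cdot V^\top\hat T_tV\cdot B\cdot W^\top\Pi_kW\cdot M^\top\big).
\]
Here $\Pi_i$ projects onto the $i$th block of coordinates, and $\hat T_t$ is $T_t$ placed in block $(j,j)$. This expression is $O(\|T_t\|\sqrt n)$-Lipschitz in $U,V,W$, and its Haar mean is $g_t\ip{AB,M}$ with $g_t=2\tr(T_t)/(K^2n)$. So it equals this mean plus a term of size $\prec m^{-c}$ with negligible expectation. Summing over the $K^3$ triples, with $\gamma$ small, proves \eqref{eq:gain} with $g=\sum_tg_t$.

We measure the unknown gain $1+g$ on a known product. Run the scheme on $A\oplus I$ and $B\oplus I$. Let $C$ be the upper left block of the output, and let $\hat g$ be the trace of the lower right block divided by $n$. Then $\hat g=1+g+e/n$, where $e=\ip{\Delta,0\oplus I}$. So $C-\hat gAB=\Delta_{11}-(e/n)AB$ has all the properties of $\Delta$. Take $d=O(1)$ independent runs and put $w_r=\prod_{s<r}(1-\hat g_s)$. Telescoping gives
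\[
\sum_{r\le d}w_rC_r-AB=\sum_{r\le d}w_r(C_r-\hat g_rAB)-w_{d+1}AB.
\]
The last term is negligible, and $w_r$ is independent of run $r$. So the left side again has the properties of $\Delta$. Average $n^\gamma$ independent copies, for a new small $\gamma$, and apply the scalar and matrix Hoeffding inequalities.
\end{proof}

\subsection{The Algorithm}

We first calibrate the low-degree moments of the error. An algorithm is \emph{equivariant} if conjugating both inputs by an orthogonal matrix conjugates the law of the output.

\begin{proposition}[Calibration]\label{prop:cal}
Let $\cB$ be a cheap $\delta^5$-isotropic algorithm, with $\delta=n^{-c}$, and let $d$ be any constant. There is an algorithm $\cC$, slower than $\cB$ by a factor $n^{o(1)}$, which on independent white $X,Y$ outputs $XY+\delta^2N$ such that:
\begin{enumerate}
\item[(i)] $\|N\|\le3$ w.h.p.;
\item[(ii)] all moments of degree at most $d$ of $(X,Y,N)$ equal those of three independent white matrices, up to negligible error.
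\end{enumerate}
If $\cB$ is equivariant, then so is $\cC$.
\end{proposition}
\begin{proof}
Consider the words of length at most $d$ in $X,Y,N$ and their transposes that contain $N$ or $N^\top$. Choose representatives $w_1,\dots,w_J$ modulo cyclic shifts and transposition, and let $\varphi(N)=(\tr w_j(X,Y,N))_{j\le J}$. We will arrange that
\begin{equation}\label{eq:traces}
(X,Y,\varphi(N))\approx(X,Y,\varphi(Z)).
\end{equation}
This suffices. Conjugate the inputs by a fast rotation, and conjugate the output back. In an expectation, this replaces each monomial by its Haar average, up to negligible error. For $n>2d$, that average is a polynomial in traces of words of length at most $d$ \cite{procesi}, so \eqref{eq:traces} gives (ii).

\emph{Control directions.} The gradient $\nabla\varphi_j$ is a nonempty sum of words, and a word $v$ occurs in it exactly when $N^\top v$ is equivalent to $w_j$. So different gradients share no word. Independent white matrices converge in $*$-moments to free circular elements, and normalized traces of words concentrate. Distinct $*$-words in free circular elements are linearly independent in $L^2$, since in the Fock representation their top-degree components are distinct basis vectors \cite{ns}.

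Draw $Z_1$, and use $\cB$ to compute matrices $V_j$ with $\|V_j-\nabla\varphi_j(Z_1)\|=O(\delta^5)$. By the above, the Gram matrix $\Gamma=(\ip{V_i,V_j}/n)_{ij}$ and its inverse have norm $O(1)$ w.h.p. For $u\in\R^J$ put $V(u)=\frac\delta n\sum_ju_jV_j$. Draw $Z_2$ and separate its projection onto the span of the $V_j$:
\[
\sqrt{1-\delta^2}\,Z_1+\delta Z_2=G+V(u^*).
\]
The left side is white and independent of $X,Y$. Given $X,Y,G$ and the $V_j$, the vector $u^*$ has law $\cN(0,\Gamma^{-1})$. Let $p$ be its density.

Compute $C_0=\cB(X,Y)$ and let $E=(C_0-XY)/\delta^2$, so that $\|E\|=O(\delta^3)$. We will output $C_0+\delta^2(G+V(v))$ for a suitable $v$, so that $N=E+G+V(v)$. Condition on $X,Y,G,C_0$ and the $V_j$, and define the polynomial maps
\[
\psi(u)=\frac{\varphi(G+V(u))-\varphi(G)}\delta,\qquad
\chi(u)=\frac{\varphi(E+G+V(u))-\varphi(G)}\delta.
\]
For \eqref{eq:traces}, it suffices that $\chi(v)\approx\psi(u^*)$. On $|u|\le n$, both maps have Jacobian $\Gamma+O(\delta)$ and higher derivatives $O(\delta/n)$. Also $\psi(0)=0$ and $|\chi(0)|=O(n\delta^2)$.

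\emph{Measurements.} At any given point with $|u|\le n$, we can estimate every Taylor coefficient of $\psi$ and $\chi$ with negligible bias and with error $O(\delta^2)$ w.h.p. Indeed, each coefficient is a factor of at most $1/\delta$ times a bounded combination of traces of words in $E$, $E^\top$ and known matrices of norm $O(1)$. Replace each occurrence of $E$ by an independent copy of $(C_0-\cB(X,Y))/\delta^2$, and multiply from left to right with $\cB$. The error in the trace telescopes into $O(1)$ terms $\ip{\Delta,M}$ or $\ip{\Delta,M}/\delta^2$. In each, $\Delta$ is the error of one call, and $M$ has norm $O(1)$ and does not depend on the randomness of that call. Isotropy gives the claim.

Start from $h=0$ and iterate $h\leftarrow h-\Gamma^{-1}\hat\chi(h)$, where $\hat\chi(h)$ is a fresh estimate. Each step changes $|\chi(h)|$ to at most $O(\delta)|\chi(h)|+O(\delta^2)$. After $O(1)$ steps we have $|\chi(h)|=O(\delta^2)$ and $|h|=O(n\delta^2)$.

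\emph{Sampling.} We finish with rejection sampling from unbiased estimates, in the spirit of Bernoulli factories \cite{ko}. Let $\vartheta$ be the coefficient vector of the pair $(\psi,\chi(h+\cdot))$, and let $\vartheta_0$ be that of the known pair $(\Gamma u,\Gamma u)$. Then $|\vartheta-\vartheta_0|=O(\delta)$. For $|u|\le\ell$, use the local inverse of $\psi$ to define
\[
F_\vartheta(u)=\psi^{-1}(\chi(h+u)),\qquad
r_\vartheta(u)=\frac{p(F_\vartheta(u))\det F_\vartheta'(u)}{p(u)}.
\]
The map $F_\vartheta$ is injective on this ball, and its image contains the ball of radius $\ell-1$. So if $u$ has density proportional to $p\,r_\vartheta$ there, then $F_\vartheta(u)\approx u^*$, and $v=h+u$ is as required.

By the contraction mapping theorem, $r_\vartheta(u)$ is holomorphic in $\vartheta$ and bounded by $2$ on the complex ball $|\vartheta-\vartheta_0|\le\ell^{-d-3}$. Also $r_{\vartheta_0}=1$. For a large constant $k$, take independent estimates $\hat\vartheta_1,\dots,\hat\vartheta_k$ and put
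\[
\hat r(u)=\sum_{j=0}^k\frac1{j!}\,\partial_\vartheta^jr_{\vartheta_0}(u)\big[\hat\vartheta_1-\vartheta_0,\dots,\hat\vartheta_j-\vartheta_0\big].
\]
The derivatives are fixed polynomials in $u,\Gamma,\Gamma^{-1}$. By Cauchy's estimates, $\hat r(u)=1+o(1)$ w.h.p., and $\E\hat r(u)-r_\vartheta(u)$ is $O((\delta\ell^{d+3})^{k+1})$ plus a negligible term. Propose $u\sim p$, reject it if $|u|>\ell$, and otherwise accept it with probability $\hat r(u)/2$. With fresh estimates in each trial, $\ell^2$ trials suffice w.h.p. This proves \eqref{eq:traces}.

Finally, $\|N-Z_1\|=O(\delta)$, which gives (i). If $\cB$ is equivariant, every step commutes in law with conjugation.
\end{proof}

Now choose $K=n^\gamma\le\sqrt n$ with $K^{12}\le\delta^{-2}$, and put $L=K^6$. Let $H$ be the orthogonal $L\times L$ Walsh--Hadamard matrix, indexed from $0$. Its entries are $\pm K^{-3}$.

\begin{algorithm}[ht]
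\caption{Hadamard sharing, $\cS(X,Y)$}\label{alg:share}
\begin{algorithmic}[1]
\Require{independent white $n\times n$ matrices $X,Y$.}
\Ensure{an approximation of $XY$.}
\State{Set $X^{(0)}=X$ and $Y^{(0)}=Y$. Draw independent white $X^{(a)},Y^{(a)}$ for $0<a<L$.}
\State{Compute $\hat X^{(t)}=\sum_aH_{ta}X^{(a)}$ and $\hat Y^{(t)}=\sum_aH_{ta}Y^{(a)}$ for $0\le t<L$.}
\State{\Return $\sum_{t}\cC(\hat X^{(t)},\hat Y^{(t)})-\sum_{a>0}\cC(X^{(a)},Y^{(a)})$.}
\end{algorithmic}
\end{algorithm}

\textbf{Runtime.} There are $2L-1$ calls to $\cC$, and the transforms take time $O(n^2L\log L)$. So $\cS$ is cheap for small $\gamma$.

Every call to $\cC$ receives a pair of independent white matrices. By Parseval's identity,
\begin{equation}\label{eq:parseval}
\cS(X,Y)=XY+\delta^2\sum_t\pm N_t,
\end{equation}
where $t$ now ranges over all calls. The left input of a call has correlation at most $K^{-3}$, in absolute value, with $X$ and with the left input of any other call. The same holds on the right.

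\subsection{Error Analysis}

We first show that under a Poincar\'e inequality, strong noise erases everything except the low-degree moments.

\begin{lemma}\label{lem:smooth}
For all constants $c>0$ and $d$ there is a constant $d'$ with the following property. Let $\mu$ be a probability measure on the ball of radius $n^2$ in dimension at most $n^3$, and let $\beta\ge1$. Suppose that $\Var_\mu(u)\le\beta^2\,\E_\mu\|\nabla u\|^2$ for all smooth $u$, and that $\|\E_\mu\He_k\|\le\beta^k$ for $k\le d'$. If $\eta\beta\le n^{-c}$, then every function $|h|\le1$, with Hermite components $h_k$, satisfies
\[
\E_\mu\sP_\eta h=\sum_{k<d}\eta^k\,\E_\mu h_k+O(n^{-cd}).
\]
\end{lemma}
\begin{proof}
By Taylor's theorem, it suffices to show that $|\partial_s^d\,\E_\mu\sP_sh|=O(\beta^d)$ for $0<s\le\eta$. Let $u=\sP_sh$, and let $\mathcal L=x\cdot\nabla-\sum_i\partial_i^2$ be the operator that multiplies degree $k$ by $k$. Then
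\[
s^d\partial_s^d\sP_sh=\mathcal Du,\qquad\text{where }\mathcal D=\mathcal L(\mathcal L-1)\cdots(\mathcal L-d+1).
\]
Gaussian integration by parts and Bessel's inequality give the pointwise bound $\|\nabla^ku\|\le\sqrt{k!}\,(s/\sqrt{1-s^2})^k=O(s^k)$.

Let $q$ be the polynomial of degree less than $d'$ with $\E_\mu\nabla^kq=\E_\mu\nabla^ku$ for all $k<d'$. It exists because these equations are triangular. Iterating the Poincar\'e inequality gives $\|\nabla^k(u-q)\|_{L^2(\mu)}=O((s\beta)^{d'})$ for $k\le d'$. The operator $\mathcal D$ has order $2d$, and its coefficients have size $n^{O(d)}$ on the ball. So for large $d'$,
\[
|\E_\mu\mathcal D(u-q)|\le n^{O(d)}\cdot O((s\beta)^{d'})=O((s\beta)^d).
\]
Write $q=\sum_k\ip{q_k,\He_k}/k!$ with symmetric tensors $q_k$. Then $\nabla^kq=\sum_{j\ge0}q_{k+j}\cdot\He_j/j!$, where the dot contracts $j$ indices. Taking expectations gives $\|q_k\|\le O(s^k)+\sum_{j\ge1}\|q_{k+j}\|\beta^j$. By downward induction, $\|q_k\|=O(s^k)$. Since $\mathcal D$ annihilates degrees below $d$, we conclude that $|\E_\mu\mathcal Dq|=O((s\beta)^d)$.
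\end{proof}

Let $R_0$ be the reflection in a uniformly random subspace of dimension $m/2$ in $\R^m$. Put $R=I_K\otimes R_0$, and write $\overline M=RMR$.

\begin{proposition}[Whitening]\label{prop:white}
Let $X_1,\dots,X_K,Y_1,\dots,Y_K$ be independent white matrices, independent of $R$. Run $\cS$ on every pair, with fresh randomness. If the calibration degree is a large enough constant, then
\[
\big(\overline{X_i},\ \overline{Y_k},\ \overline{\cS(X_i,Y_k)}+Z_{ik}\big)_{i,k}\ \approx\ \big(X_i,\ Y_k,\ X_iY_k+sZ_{ik}\big)_{i,k},
\]
where $s^2=1+(2L-1)\delta^4$.
\end{proposition}
\begin{proof}
There are at most $2K^8$ calls to $\cC$. For call $t$, let $Q_t$ be its pair of inputs and $\delta^2N_t$ its error. The correlation bounds stated after \eqref{eq:parseval} also hold between different runs of $\cS$. Let $\mathcal X=(\overline{X_i},\overline{Y_k})_{i,k}$, which is exactly white, and put
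\[
\nu_t=K^{-3}\,\overline{N_t}+\sqrt{1-K^{-6}}\,Z_t.
\]
When we treat matrices as vectors, we multiply them by $\sqrt n$, so that white means standard Gaussian. Steps 1 and 2 show that $(\mathcal X,(\nu_t)_{t\in S})$ is negligibly close to white for every set $S$ of boundedly many calls. Step 3 passes to all calls.

\emph{Step 1: moments.} The left inputs in $S$ are jointly Gaussian, with correlation matrix $I+O(K^{-3})$. Scalar linear combinations turn them into independent white matrices. Do the same for the right inputs. Let $\xi$ be the tuple of these $2|S|$ matrices and the $|S|$ matrices $N_t$. We claim that $\xi$ has white moments up to any prescribed constant degree, with negligible error.

Given the inputs, the $N_t$ are independent. The conditional mean of a monomial in $N_t$ equals its Gaussian value plus some function $e_t(Q_t)$. By Proposition~\ref{prop:cal}, the Hermite coefficients of $e_t$ are negligible up to a degree that we may choose as large as we like. The same then holds for $e_t$ times any fixed monomial in $Q_t$. Taking the conditional expectation given the other inputs in $S$ multiplies the norm of degree $j$ by at most $O(K^{-3})^j$. So this conditional expectation is negligible in $L^2$. By Cauchy--Schwarz, every term that contains some $e_t$ is negligible, which proves the claim.

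\emph{Step 2: boundedly many calls.} Fix $\xi$, and let $\mu_\xi$ be the law of $\overline\xi$ over the choice of $R$. We check that w.h.p.\ it satisfies the hypotheses of Lemma~\ref{lem:smooth} with $\beta=K^2$.

The matrices in $\xi$ have norm $O(1)$ w.h.p. Write $R_0$ as a fixed reflection conjugated by a Haar matrix. Then $\sqrt n\,\overline\xi$ is an $O(\sqrt{nK})$-Lipschitz function of that matrix. So $\mu_\xi$ has Poincar\'e constant $O(nK/m)=O(K^2)$.

Next, $F_k(\xi)=\|\E_{\mu_\xi}\He_k\|^2$ is a polynomial of degree at most $2k$. Let $R'$ be an independent copy of $R$, and let $T$ act on tuples by $M\mapsto(RR')M(RR')^\top$. If $\xi$ were white, orthogonality of Hermite polynomials would give
\[
\E F_k=\E\sum_{\pi\in S_k}\ \prod_{\text{cycles }o\text{ of }\pi}\tr\big(T^{|o|}\big),\qquad
\tr(T^j)=3|S|K^2\big[\tr\big((R_0R_0')^j\big)\big]^2.
\]
The traceless involutions $R_0,R_0'$ are asymptotically free, and expected normalized traces converge at rate $O(1/m)$ \cite{cs}. So $\tr((R_0R_0')^j)$ has mean $O(1)$. It is $O(\sqrt m)$-Lipschitz, so all its moments are $O(1)$. Thus $\E F_k=O(K^{2k})$ for white $\xi$. As $F_k\ge0$, hypercontractivity gives $\E F_k^q=O(K^{2kq})$ for every constant $q$. By Step 1, this also holds for the actual $\xi$. Hence $F_k(\xi)\le K^{4k}=\beta^{2k}$ w.h.p.

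Apply Lemma~\ref{lem:smooth} with $\eta=O(K^{-3})$ and average over $\xi$. By Step 1, the terms $\E h_k(\overline\xi)$ with $1\le k<d$ are negligible. It follows that $\eta\overline\xi+\sqrt{1-\eta^2}\,Z$ is negligibly close to white.

By Gaussian regression of the $X_i$ and $Y_k$ on the inputs in $S$, the tuple $(\mathcal X,(\nu_t)_{t\in S})$ has the law of
\[
\Lambda\overline\xi+(I-\Lambda\Lambda^\top)^{1/2}Z,
\]
for a fixed linear map $\Lambda$ of norm $O(K^{-3})$. Choose $\eta\ge\|\Lambda\|$. Then this tuple is obtained from $\eta\overline\xi+\sqrt{1-\eta^2}\,Z$ by the same kind of channel, with $\Lambda/\eta$ in place of $\Lambda$. That channel maps white to white, so the tuple is negligibly close to white.

\emph{Step 3: all calls.} Write $\KL(\cdot)$ for the relative entropy with respect to the white law. For any set $S$, let $p$ be the density of $(\mathcal X,(\nu_t)_{t\in S})$ relative to that law. Given $\mathcal X$, the $\nu_t$ contain independent Gaussian noise, so $\log p$ is at most half their squared length plus their dimension. Hence $\E[p\log_+^2p]\le n^{O(1)}$ under the white law. If $\varepsilon=\E(p-1)_+$ is the total variation distance, then Cauchy--Schwarz gives
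\[
\KL(\mathcal X,(\nu_t)_{t\in S})\le\E[(p-1)_+\log_+p]+\E\log_+p\le n^{O(1)}\sqrt\varepsilon.
\]
This is $n^{O(1)}$ for every $S$, and it is negligible for bounded $|S|$.

Let $\nu_t'=K^{-5}\nu_t+\sqrt{1-K^{-10}}\,Z_t'$. By the Gaussian log-Sobolev inequality, this operation multiplies relative entropy by at most $K^{-10}$. Apply that fact conditionally on any collection $\mathcal R$ of the other variables. The chain rule gives
\[
\KL(\mathcal R,\nu_t')\le(1-K^{-10})\,\KL(\mathcal R)+K^{-10}\,\KL(\mathcal R,\nu_t).
\]
Iterating over $t$, as in \cite{sam,pw}, yields
\[
\KL\big(\mathcal X,(\nu_t')_{\text{all }t}\big)\le\E_S\,\KL\big(\mathcal X,(\nu_t)_{t\in S}\big),
\]
where $S$ contains each call independently with probability $K^{-10}$. We have $\Pr[|S|\ge j]\le(2K^{-2})^j$, which is negligible for a large constant $j$. So the right side is negligible. By Pinsker's inequality, $(\mathcal X,(\nu_t')_t)$ is negligibly close to white.

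Finally, $\nu_t'$ is $K^{-8}\overline{N_t}$ plus independent white noise, and $2L\delta^4K^{16}\le1$. By \eqref{eq:parseval}, we can therefore realize $\overline{\cS(X_i,Y_k)}+Z_{ik}$ as
\[
\overline{X_i}\,\overline{Y_k}+\delta^2K^8\sum_t\pm\nu_t'+\text{independent white noise},
\]
where the sum is over the calls made for this pair. Adding the variances gives $s^2$.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We construct a cheap sampler for $AB+Z$. Proposition~\ref{prop:white} is used twice. The first time we apply the reflection, and the second time it appears only in the analysis.

\emph{Step 1: an equivariant algorithm.} Build $\cS$ from Propositions~\ref{prop:iso} and~\ref{prop:cal}. The matrix $R$ is cheaply available and orthogonal, so we can cheaply sample $\overline M+Z$ for any given $M$ of norm $O(1)$. Given up to $K$ independent white matrices $X_i$ and up to $K$ more $Y_k$, sample
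\[
X_i'=(\overline{X_i}+Z_i)/\sqrt2,\qquad Y_k'=(\overline{Y_k}+Z_k'')/\sqrt2,\qquad\overline{\cS(X_i',Y_k')}+Z_{ik}.
\]
The matrices $X_i',Y_k'$ are white and independent of $R$. Moreover, $X_i-\overline{X_i'}/\sqrt2$ and $Y_k-\overline{Y_k'}/\sqrt2$ are independent of them and of $R$. So by Proposition~\ref{prop:white}, jointly with the inputs, the outputs are distributed up to negligible error as
\[
\tfrac12(X_i+Z_i)(Y_k+Z_k'')+sZ_{ik}.
\]

Use this procedure at size $m$ inside the block scheme, with a sufficiently small polynomial number of blocks. Run it once for each $j$, on all the blocks in block column $j$ of $\tilde A$ and block row $j$ of $\tilde B$. These are independent and white, by Lemma~\ref{lem:encode}. Summing over $j$ and doubling gives $(\tilde A+Z)(\tilde B+Z')+2sZ''$. After decoding, we have a cheap sampler for
\[
(A+aZ_1)(B+aZ_2)+bZ_3,\qquad a,b=n^{o(1)},
\]
on all contractions $A,B$. This law is equivariant. Averaging $n^\gamma$ samples gives a cheap $n^{-c}$-isotropic algorithm that is equivariant up to negligible error.

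\emph{Step 2: white error on white inputs.} Build $\cC$ and $\cS$ again, now from this equivariant algorithm. Then $\cS$ is equivariant, so $(\overline X,\overline Y,\overline{\cS(X,Y)})$ has the same law as $(X,Y,\cS(X,Y))$. Proposition~\ref{prop:white} gives
\begin{equation}\label{eq:ideal}
(X,Y,\cS(X,Y)+Z)\approx(X,Y,XY+sZ).
\end{equation}

\emph{Step 3: white error on all inputs.} Flatten $A$ from the left and encode it once, obtaining an explicit $4n\times n$ matrix $\tilde A$. Given any contraction $Y$, flatten it from the right and encode it afresh. Multiply $\tilde A$ by $\tilde Y$ block by block using \eqref{eq:ideal}, and decode on the right. The result is $\tilde A(Y+aZ)+bZ'$, with known $a,b=n^{o(1)}$. The same works for $\tilde A^\top$.

Each block of $\tilde Y$ is white conditionally on the past. So in the ideal execution every block product receives two independent white matrices, even when $Y$ depends on $\tilde A$. Lemma~\ref{lem:calculus}(i) therefore lets us sample $\tilde AB+Z$ cheaply. Decoding on the left gives $(A+a'Z)B+b'Z'$, with known $a',b'=n^{o(1)}$.

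This holds for all contractions $A,B$, with fresh noise in every run. After transposing, it is the access required by Lemma~\ref{lem:calculus}(i) for $F=B^\top$. Hence we can sample $AB+Z$ cheaply.

We have shown that $\theta-c$ is achievable, where $c>0$ depends only on a lower bound for $\theta-\tau-\alpha$. Start from $\theta=3$ and repeat. After finitely many rounds we reach an achievable exponent below $\tau+\alpha+\zeta$. Average $\lceil\sigma^{-2}\rceil$ samples and add noise to reach the exact variance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By part (a), $\theta=\tau+\alpha$ is achievable. All products below have relative noise level $\sigma'=\sigma n^{-\zeta/4}$, and there are polylogarithmically many of them.

Deflate $A$ for as long as Lemma~\ref{lem:deflate} applies. Treat the final residual as one more term, with $S=I$ and $r=n$. This gives
\[
A=\sum_tS_tP_t+\Delta_A,
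\]
where $\|S_t\|^2\le2$, the matrix $P_t$ has $r_t$ rows, and $\|P_t\|\prec\|A\|_F/\sqrt{r_t}$. Each noise matrix $\Delta$ that occurs, including $\Delta_A$, has i.i.d.\ Gaussian entries and $\|\Delta\|_F\prec\sigma'\|A\|_F$. So for any independent matrix $M$, using \eqref{eq:round} for the second bound,
\begin{equation}\label{eq:frob}
\|\Delta M\|_F\prec\sigma'\frac{\|A\|_F\|M\|_F}{\sqrt n},\qquad
\|P_tM\|_F\prec\|AM\|_F+\frac{\|A\|_F\|M\|_F}{\sqrt n}.
\end{equation}
If $T$ is a contraction, computing each $S_t(P_tT)$ by Lemma~\ref{lem:thin} approximates $AT$ with Frobenius error $\prec\sigma'\|A\|_F$. Thus we can multiply any matrix $M$ by a contraction, on either side, with error $\prec\sigma'\|M\|_F$.

Independently deflate $B^\top$ to get $B=\sum_uQ_uT_u^\top+\Delta_B$, where $Q_u$ has $r_u'$ columns. Let $\Lambda=\|AB\|_F+\|A\|_F\|B\|_F/\sqrt n$. By \eqref{eq:frob} and its transposed version,
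\[
\Big\|AB-\sum_{t,u}S_t(P_tQ_u)T_u^\top\Big\|_F\prec\sigma'\Lambda,\qquad\|P_tQ_u\|_F\prec\Lambda.
\]
Sample each $P_tQ_u$ by part (a), padding with zeros and keeping only the relevant $r_t\times r_u'$ entries. The Frobenius error is
\[
\prec\sigma'\cdot\frac{\|A\|_F}{\sqrt{r_t}}\cdot\frac{\|B\|_F}{\sqrt{r_u'}}\cdot\sqrt{\frac{r_tr_u'}n}\le\sigma'\Lambda.
\]
Then multiply by $S_t$ and $T_u^\top$ as above, again with error $\prec\sigma'\Lambda$. The total error is at most $\sigma\Lambda$ w.h.p.
\end{proof}

\section{Discussion}

As far as exponents are concerned, a designer of AMM algorithms may assume that the input is Gaussian, may use nonlinear operations such as quantization or thresholding, and need only capture a small fraction of the product. A user of such an algorithm may in turn assume that its error is independent Gaussian noise. In particular, the uniform per-entry variance emphasized in \cite{uw} can be upgraded to independence of the entries, at the scale set by the spectral norms of the inputs.

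The theorem does not by itself give a faster algorithm, since the best value of $\tau+\alpha$ known to us comes from exact multiplication. The common exponent of the problems above lies between $2$ and $\omega$, and we do not know whether it equals $\omega$. Reducing the noise to $\sigma$ costs a factor $\sigma^{-2}$, so our amplification does not give exact products with the same exponent.

The reduction is also highly asymptotic. Its constants grow quickly as $\zeta\to0$, it works in real arithmetic, and it calls $f$ at many sizes below $n$. It would be interesting to have a version with polylogarithmic overhead, or one that uses $f$ at a single size. We also do not know whether the term $\|AB\|_F$ can be removed from Theorem~\ref{thm:main}(b).

\end{document}
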